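\documentclass[10pt,a4paper,onecolumn,conference]{IEEEtran}

\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Point-to-Point Proof of the Myopic Coding Rate\\ in Multiple Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Ong and Motani's achievable rate for $k$-hop myopic decode-forward in the $T$-node memoryless multiple relay channel, for all $1\le k\le T-1$. Each message has one codeword, which is sent diagonally across signal layers and blocks. Along this diagonal, each node sees a memoryless point-to-point channel whose mutual information is exactly that node's term in the rate formula. Shannon's random coding lemma then gives the theorem, with no multi-terminal typicality analysis. The proof covers discrete and continuous alphabets, including Gaussian channels with power constraints. Nodes cancel the signals they know as each block arrives, and keep a decoded message for only $k$ blocks.
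\end{abstract}

\section{Introduction}

\subsection{Multiple Relay Channels and Myopic Coding}
The study of relaying began with van der Meulen~\cite{meulen}. Cover and El Gamal~\cite{covergamal} used block Markov encoding to obtain what is now called the decode-forward rate. Xie and Kumar~\cite{xiekumar} and Kramer \emph{et al.}~\cite{kramer} treated many relays by means of Carleial's window decoding~\cite{carleial}. In these strategies, all nodes cooperate with one another.

Ong and Motani~\cite{om05} asked what can be achieved when cooperation extends over only $k$ hops, and called this \emph{myopic coding}. Their main result \cite[Theorem~2]{om05} is an achievable rate for every $k$. The proof is omitted there. It appears in the journal version~\cite[Appendices~II and~III]{om08}, which works with typical sequences on discrete channels.

\subsection{Window Decoding and Diagonal Codes}
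The simplest earlier route to such rates that we know is the analysis of window decoding in \cite{xiekumar} and \cite[Ch.~18]{elgamalkim}. There, the decoder runs one joint typicality test for each block in its window, and each test involves the candidate codeword, the output and several known codewords. A conditional typicality estimate bounds the chance that a wrong message passes each test. The tests are then shown to be independent, and the bounds are multiplied.

We instead regard the whole window as one output of one channel. The idea of sending a point-to-point codeword along a diagonal is Foschini's~\cite{foschini}, and it has been connected with relaying in \cite{kramer05} and \cite{fan}. Khina \emph{et al.}~\cite{khina} reduced Gaussian decode-forward to standard point-to-point codes. Closest to our argument is the sliding-window superposition coding of Wang \emph{et al.}~\cite{wang}, who use diagonal codewords and point-to-point decoders on interference channels. We also borrow the genie argument for successive decoding, as used in~\cite{rimoldi}. The transmission schedule is that of~\cite{om05}.

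\subsection{Contributions}
We use these ideas to derive the myopic coding theorem for memoryless channels from the point-to-point coding lemma. Apart from a union bound, the only calculation about the network is the chain rule in~\eqref{eq:chain}. The multivariate typical sets, the $k$ separate tests and their conditional estimates all disappear. The proof is in Sections~\ref{sec:p2p} and~\ref{sec:khop}, and includes a proof of the lemma.

The same argument covers continuous alphabets, with no need to discretize the network. It also accounts for the limit on a node's memory, by cancelling known signals on arrival. Section~\ref{sec:gauss} adds power constraints. Section~\ref{sec:memory}, which is not needed for the proof, explains why the moment of cancellation matters.

\section{Channel Model and Notations}
Node 1 is the source, nodes $2,\dotsc,T-1$ are relays, and node $T$ is the destination. The channel is memoryless, with transition law
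\begin{equation}
p^*(y_2,\dotsc,y_T|x_1,\dotsc,x_{T-1}).
\end{equation}
All alphabets are standard Borel spaces, for example finite sets or $\mathbb{R}^d$. A block consists of $n$ channel uses. Bold letters denote $n$-sequences, and $\mathbf{Y}_t[b]$ is what node $t$ receives in block $b$. We write $U_{i:j}=(U_i,\dotsc,U_j)$, which is empty if $i>j$. Logarithms are to base 2. A rate $R$ is achievable if, for every $\epsilon>0$, some code has rate at least $R-\epsilon$ and average error probability at most $\epsilon$.

\begin{defn}[after \cite{om05}]\label{def:myopic}
A decode-forward code is $k$-hop myopic if every node obeys the following rules.
\begin{itemize}
\item Its transmission in a block depends only on messages obtained at the ends of the previous $k$ blocks.
\item It keeps each decoded message for no more than $k$ blocks.
\item It bases each decision on no more than $k$ received blocks, together with the messages it holds.
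\end{itemize}
\end{defn}

As in \cite{om05,om08}, a node may cancel signals that it knows. We let it do so on arrival. That is, it processes each received symbol using the messages it holds at that moment, and buffers the result in place of the symbol.

The rate is expressed through independent auxiliary variables $U_1,\dotsc,U_{T-1}$, which we call \emph{layers}. For $i\notin\{1,\dotsc,T-1\}$, $U_i$ is a constant. We consider joint distributions of the form
\begin{equation}\label{eq:law}
\prod_{i=1}^{T-1}p(u_i)\;\prod_{t=1}^{T-1}p(x_t|u_{t:t+k-1})\;\;p^*(y_{2:T}|x_{1:T-1}),
\end{equation}
and define the reception rates
\begin{equation}\label{eq:Rt}
R_t=I(U_{t-k:t-1};Y_t|U_{t:t+k-1}),\qquad t=2,\dotsc,T.
\end{equation}

\section{Achievable Rates}

\subsection{Point-to-Point Coding}\label{sec:p2p}
We need one fact about coding, which is Shannon's random coding lemma. We recall it with his threshold proof~\cite{shannon57}.

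\begin{lem}\label{lem:shannon}
Let $(V,Z)$ be a pair of random variables, let $0<R<I(V;Z)$, and let $M=\lceil 2^{nR}\rceil$. Suppose that $(\mathbf{V}(w),\mathbf{Z})$ consists of $n$ independent copies of $(V,Z)$. Suppose also that, for each other $w'\in\{1,\dotsc,M\}$, $\mathbf{V}(w')$ has the law of $\mathbf{V}(w)$ and is independent of $\mathbf{Z}$. Then a decoding rule recovers $w$ from $\mathbf{V}(1),\dotsc,\mathbf{V}(M),\mathbf{Z}$ with error probability at most $\epsilon_n$, where $\epsilon_n\to0$. The rule and $\epsilon_n$ depend only on $n$, $R$ and the law of $(V,Z)$.
\end{lem}

\begin{IEEEproof}
Mutual information is the supremum of its values over finite quantizations of the two variables \cite[Sec.~8.5]{coverthomas}. Since the decoder can quantize, we may take $V$ and $Z$ to be finite. Fix $\gamma$ with $R<\gamma<I(V;Z)$. Return the first index $w'$ for which
\[
L(w')=\prod_{j=1}^n\frac{p(V_j(w')|Z_j)}{p(V_j(w'))}>2^{n\gamma},
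\]
or 1 if there is none. By the law of large numbers, $w$ passes this test with probability tending to 1. For $w'\ne w$, independence gives $E[L(w')]=1$. By Markov's inequality, some wrong index passes with probability at most $(M-1)2^{-n\gamma}\to0$.
\end{IEEEproof}

\subsection{$k$-Hop Myopic Coding}\label{sec:khop}
Fix a distribution \eqref{eq:law} and a rate $0<R<\min_tR_t$, and let $M=\lceil2^{nR}\rceil$. We send $B$ messages $w^1,\dotsc,w^B\in\{1,\dotsc,M\}$ in $B+T-2$ blocks. For all other $m$, $w^m=1$ is a dummy known to every node. Node $t$ will obtain $w^m$ at the end of block $m+t-2$. For the source, this means just before block $m$.

\subsubsection{Codebook Generation}
For each $m$, we draw a codebook of $M$ codewords. Codeword $w$ has one row for each layer,
\[
\mathbf{u}^m_1(w),\dotsc,\mathbf{u}^m_{T-1}(w).
\]
Row $i$ consists of $n$ symbols drawn from $p(u_i)$, and all draws are independent.

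\subsubsection{Encoding}
Row $i$ of the codeword of $w^m$ is sent in block $m+i-1$, as in Table~\ref{tab:diag}. In other words, layer $i$ in block $b$ is
\begin{equation}\label{eq:schedule}
\mathbf{U}_i[b]=\mathbf{u}_i^{b-i+1}(w^{b-i+1}).
\end{equation}
During block $b$, node $t$ holds its estimates of the $k$ messages $w^{b-t+1},\dotsc,w^{b-t-k+2}$, and no others. From these it computes $\mathbf{U}_{t:t+k-1}[b]$. If $t<T$, it draws its input from these layers, symbol by symbol, according to $p(x_t|u_{t:t+k-1})$.

\begin{table}[t]
\centering
\caption{The schedule for $T=5$. With $k=2$, node 3 decodes $w^m$ from the first two boxes, node 4 from the middle two, and node 5 from the last two.}
\label{tab:diag}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|cccc}
Block & $m$ & $m+1$ & $m+2$ & $m+3$\\\hline
$U_1$ & $\boxed{w^m}$ & $w^{m+1}$ & $w^{m+2}$ & $w^{m+3}$\\
$U_2$ & $w^{m-1}$ & $\boxed{w^m}$ & $w^{m+1}$ & $w^{m+2}$\\
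$U_3$ & $w^{m-2}$ & $w^{m-1}$ & $\boxed{w^m}$ & $w^{m+1}$\\
$U_4$ & $w^{m-3}$ & $w^{m-2}$ & $w^{m-1}$ & $\boxed{w^m}$
\end{tabular}
\end{table}

\subsubsection{Decoding}
Node $t\ge2$ first cancels its own layers. It replaces each received symbol by a function $S_t$ of $(Y_t,U_{t:t+k-1})$ that satisfies
\begin{equation}\label{eq:cancel}
I(U_{t-k:t-1};S_t)=I(U_{t-k:t-1};Y_t,U_{t:t+k-1})=R_t.
\end{equation}
The second equality holds because the layers are independent. For the first, take $S_t$ to be the conditional law of $U_{t-k:t-1}$ given $(Y_t,U_{t:t+k-1})$, which is a sufficient statistic. For the Gaussian signals of Section~\ref{sec:gauss}, plain subtraction will do.

Let $\mathcal{K}_t=\{\max(1,t-k),\dotsc,t-1\}$. At the end of block $m+t-2$, node $t$ decodes $w^m$ by applying the rule of Lemma~\ref{lem:shannon} to
\begin{equation}\label{eq:virtual}
\mathbf{V}(w)=\big(\mathbf{u}^m_i(w)\big)_{i\in\mathcal{K}_t},\qquad
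\mathbf{Z}=\big(\mathbf{S}_t[m+i-1],\,\mathbf{U}_{i+1:t-1}[m+i-1]\big)_{i\in\mathcal{K}_t}.
\end{equation}
Each of these is read as one $n$-sequence, whose $j$th symbol collects the $j$th symbols of its parts.

By \eqref{eq:schedule}, the layers listed in $\mathbf{Z}$ carry messages among $w^{m-1},\dotsc,w^{m-k+1}$, which the node still holds. The window has at most $k$ blocks and ends with block $m+t-2$. The code is therefore causal and satisfies Definition~\ref{def:myopic}.

\subsubsection{Error Probability and Achievable Rates}
Fix the messages. Consider a second run of the network, with the same codebooks and the same encoder and channel randomness,\footnote{Each random transition is realized as a function of its arguments and an independent uniform seed. The two runs share the seeds.} in which a genie corrects every decision just after it is made. If the genie never has to intervene, the two runs coincide, by induction on the block. So it suffices to bound the errors in the second run.

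In that run, the sequences \eqref{eq:schedule} are distinct rows of the codebooks, and are thus independent. Hence \emph{the channel uses are independent copies of \eqref{eq:law}, and the unsent codewords are independent of all of them}.

The parts of \eqref{eq:virtual} with different $i$ come from different blocks. So $(\mathbf{V}(w^m),\mathbf{Z})$ consists of $n$ independent copies of a pair $(V,Z)$, which is itself made of independent parts distributed as $\big(U_i,(S_t,U_{i+1:t-1})\big)$, $i\in\mathcal{K}_t$. The independence of the layers, the chain rule and \eqref{eq:cancel} now give
\begin{equation}\label{eq:chain}
I(V;Z)=\sum_{i\in\mathcal{K}_t}I(U_i;S_t,U_{i+1:t-1})
=\sum_{i\in\mathcal{K}_t}I(U_i;S_t|U_{i+1:t-1})
=I(U_{t-k:t-1};S_t)=R_t>R.
\end{equation}
By Lemma~\ref{lem:shannon}, each of the $B(T-1)$ decisions fails with probability tending to 0 as $n\to\infty$, uniformly in the messages. For fixed $B$, the union bound shows the same for the event that any decision fails.

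Average over the messages, and fix codebooks and encoder seeds that do no worse than the mean. This gives a deterministic code of rate at least $RB/(B+T-2)$. We may take $B$ as large as we like, $R$ as close to $\min_tR_t$ as we like, and the relays in any order. As the rate 0 is trivially achievable, we have proved the following.

\begin{thm}[Ong and Motani]\label{thm:main}
Consider a $T$-node memoryless multiple relay channel with standard Borel alphabets, and let $1\le k\le T-1$. Then $k$-hop myopic coding, with known signals cancelled on arrival, achieves every rate
\begin{equation}
R\le\max_{\pi}\,\sup_{p}\,\min_{t\in\{2,\dotsc,T\}}I(U_{t-k},\dotsc,U_{t-1};Y_t|U_t,\dotsc,U_{t+k-1}).
\end{equation}
Here $\pi$ ranges over the orderings of the relays, the nodes are numbered according to $\pi$, and $p$ ranges over the distributions \eqref{eq:law}.
\end{thm}

The two-hop code of \cite{om05} alternates between two codebooks. Our codebooks can likewise be repeated with period $k$, because Lemma~\ref{lem:shannon} is applied to one window at a time. Within a window, each layer uses each codebook at most once. The transmitted rows are therefore still independent, and no row of a wrong $\mathbf{V}(w')$ is among them.

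\subsection{One-Hop, Two-Hop and Omniscient Coding}
Taking $k=1$ and $U_t=X_t$ gives the one-hop rate of \cite{om05}, and $k=2$ gives \cite[Theorem~1]{om05}.

For $k=T-1$, any joint input distribution can be written as $X_t=f_t(U_t,X_{t+1:T-1})$ with independent uniform layers. Then
\[
R_t=I(X_{1:t-1};Y_t|U_{t:T-1})=I(X_{1:t-1};Y_t|X_{t:T-1}).
\]
The first equality holds because the inputs are functions of the layers, and $Y_t$ depends on the layers only through the inputs. The second holds because the law of $(X_{1:t-1},Y_t)$ given $U_{t:T-1}$ depends only on $X_{t:T-1}$. This recovers the omniscient rate of Xie and Kumar~\cite{xiekumar}.

\section{Extending to Gaussian Channels With Power Constraints}\label{sec:gauss}
Theorem~\ref{thm:main} already applies to the channel
\[
Y_t=\sum_{i\ne t}h_{it}X_i+N_t,
\]
where $N_t$ is Gaussian noise of variance $\sigma_t^2>0$. It remains to enforce a power limit $P_i>0$ at each node $i$, given a distribution \eqref{eq:law} with $E[X_i^2]\le P_i$.

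Fix $\delta>0$. Let node $i$ send zeros in place of any block whose energy would exceed $n(1+\delta)P_i$, and follow every block by $\lceil\delta n\rceil$ silent channel uses. The power limits then always hold. In the genie-aided run we make no such replacement. There, by the law of large numbers, each input block exceeds its limit with probability tending to 0. We add these finitely many events to the union bound. The silent uses divide the limiting rate by $1+\delta$, and $\delta$ is arbitrary. So Theorem~\ref{thm:main} holds under the power limits, with the supremum restricted to $E[X_i^2]\le P_i$.

For example, let the layers be standard Gaussian and let each $X_i$ be a linear combination of $U_{i:i+k-1}$. Then $Y_t=\sum_jg_{jt}U_j+N_t$, where we set $g_{jt}=0$ for $j\notin\{1,\dotsc,T-1\}$. The choice $S_t=Y_t-\sum_{j=t}^{t+k-1}g_{jt}U_j$ satisfies \eqref{eq:cancel}, and
\[
R_t=\frac12\log\left[1+\frac{\sum_{j=t-k}^{t-1}g_{jt}^2}{\sigma_t^2+\sum_{j<t-k}g_{jt}^2+\sum_{j\ge t+k}g_{jt}^2}\right].
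\]

\section{Myopic Coding and the Memory Constraint}\label{sec:memory}
A node could also buffer raw blocks and cancel only when it decodes. Our proof covers this decoder too, with $S_t=(Y_t,U_{t:t+k-1})$. However, by \eqref{eq:schedule}, it may need $2k-1$ past messages. We now show that raw blocks and only $k$ past messages do not always suffice under the timing of~\cite{om05}. Some allowance for cancellation is thus required by the theorem with that timing, whichever proof is used.

Let $T=5$ and $k=2$. The inputs $X_1,X_3,X_4$ have two bits each, and $X_2$ has one. Let $A$ and $D$ be the first bits of $X_1$ and $X_4$, and let
\[
Y_2=X_1,\qquad Y_3=(A\oplus D,\,X_2),\qquad Y_4=X_3,\qquad Y_5=X_4.
\]
With $U_i=X_i$ uniform, every $R_t$ equals 2.

Consider deterministic codes for independent uniform messages of rate $R$, in which node $t$ sends in block $b$ a function of its estimates of $w^{b-t+1}$ and $w^{b-t}$. Suppose that it decodes $w^m$ from the raw blocks $m+t-3$ and $m+t-2$ and its estimates of $w^{m-1}$ and $w^{m-2}$. Suppose also that all decisions are correct with probability tending to 1. The same is then true in the genie-aided run, in which we now work. Fix $m$ with $4\le m<B$.

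Given the earlier messages, node 5 learns $w^{m-3}$ from $\mathbf{X}_4[m]$ alone, and node 2 learns $w^{m+1}$ from $\mathbf{X}_1[m+1]$ alone. We apply Fano's inequality and discard the second bit of each input, which gives
\[
H(\mathbf{D}[m])\ge n(R-1)-o(n),\qquad
H(\mathbf{A}[m+1]\,|\,w^1,\dotsc,w^m)\ge n(R-1)-o(n).
\]
Node 3 can compute $\mathbf{X}_2[m]$ from $w^{m-1}$ and $w^{m-2}$. The rest of its window is the $3n$-bit string
\[
O=\big(\mathbf{A}[m]\oplus\mathbf{D}[m],\ \mathbf{A}[m+1]\oplus\mathbf{D}[m+1],\ \mathbf{X}_2[m+1]\big).
\]
The messages $w^{m-2},w^{m-1},w^m$ determine $\mathbf{A}[m]$ and are independent of $\mathbf{D}[m]$. The messages $w^1,\dotsc,w^m$ determine $\mathbf{A}[m]$, $\mathbf{D}[m]$ and $\mathbf{D}[m+1]$. So $H(O|w^{m-2},w^{m-1},w^m)$ is at least the sum of the two entropies above. Fano's inequality at node 3 gives
\[
nR\le I(w^m;O|w^{m-2},w^{m-1})+o(n)\le3n-2n(R-1)+o(n).
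\]
Hence $R\le5/3$ for these codes, whereas cancellation on arrival achieves 2.

\section{Conclusion}
In this paper, we derived the $k$-hop myopic decode-forward rate for memoryless multiple relay channels from the point-to-point coding lemma. Once a genie corrects past decisions, all channel uses are independent and identically distributed. A decoding window is then a set of at most $k$ parallel channels, and the chain rule adds their mutual informations up to the reception rate. This one argument serves every $k$, from multi-hop routing to omniscient coding.

\end{document}
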